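# Trading Channels for Time in Over-the-Air Formation Control: The Optimal Update Interval of Frame-Independent Convex Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the communication-rate condition of Epp, Molinari, and Raisch for over-the-air formation control can be improved by changing the protocol and adding orthogonal channels. In their planar, noiseless model, agents track references at exponential rate $\lambda$, and any $L$ consecutive channel matrices contract disagreement by a factor $1-\mu$. Their three-channel protocol converges if updates are about $\lambda^{-1}\ln(1/\mu)$ apart. We consider all protocols that broadcast a continuous function of the position on $m\ge3$ channels, do not depend on the origin, orientation, or scale of the coordinates, and keep each reference in the convex hull of the neighbors. For fixed $m$ and $L$ and as $\mu\to0$, we prove that the shortest update interval that works for all swarm sizes is $\ln(1/\mu)/(\kappa\lambda)+O(1)$, and we compute $\kappa$ for every $m$ and $L$. It equals $2$ for three to seven channels, $2+2^{2-L}$ for eight or nine, and $6$ for ten to eighteen, and it grows like $\sqrt{8m}$. A closed-form protocol attains the bound. The matching lower bound is a swarm of concentric polygons that no protocol in the class can contract.

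## I. Introduction

Over-the-air (OTA) computation lets all agents of a network transmit at once, so that each receiver obtains a weighted sum of their signals [2]. Dividing by a received pilot turns this sum into a convex combination with unknown weights [3]. Formation controllers built on this idea need only three orthogonal channels per update in the plane, whatever the size of the swarm [4], [5].

The price is that the channel chooses the weights. If they mix poorly, the progress of an update can be undone by the error with which agents reach their references. Borzone et al. [6] gave convergence conditions for sampled consensus of non-holonomic robots. Epp, Molinari, and Raisch [1] treated heterogeneous agents with OTA communication. Suppose that each agent reduces the distance to its reference by a factor $\beta$ between updates, and that every product of $L$ consecutive channel matrices has ergodicity coefficient at most $1-\mu$. Then [1, Theorem 1] guarantees the formation if

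$$\beta<\tfrac12\big((1+\mu)^{1/L}-1\big).\tag{1}$$

Neither (1) nor its geometry-aware refinement [1, Theorem 2] admits any $\beta\ge\mu/(2L)$. Since $\beta$ decays exponentially with the update interval, both ask for an interval of about $\ln(1/\mu)$ tracking time constants. It is natural to ask how much of this is necessary, and how much additional channels can save.

Related work addresses different questions. Max-consensus protocols cope with fading by controlling which agents transmit [7], [8]. Power control for OTA consensus is studied in [9], and continuous encoders for OTA function computation in [10]. In [11], spatial moments describe the desired shape of a swarm. When messages are received individually, convex and coordinate-free consensus algorithms contract at rates that involve no channel weights [12], [13]. Misaligned motion is known to destabilize linear consensus [14]. We know of no earlier bound that relates the tolerable tracking error to the number of channels.

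This paper answers the question for protocols that share two properties with the one in [1]. They are *frame-independent* and *convex* (Definition 1). For fixed $m$ and $L$ and small $\mu$, the largest $\beta$ that such a protocol can tolerate for all swarm sizes is of order $\mu^{1/\kappa}$, with the following exponent.

| channels $m$ | 3–7 | 8–9 | 10–18 | 19–20 | 21–33 | $m\to\infty$ |
|---|---|---|---|---|---|---|
| $\kappa$ | $2$ | $2+2^{2-L}$ | $6$ | $6+2^{2-L}$ | $10$ | $\sim\sqrt{8m}$ |

To leading order and within this class, the interval of [1] can therefore be halved with three channels, and no further. The next four channels bring no gain, and ten channels divide the interval by six.

The protocol reweights the neighbors by their leverage scores, a standard quantity from the theory of Christoffel functions [15]. The lower bound combines the duality between moments and nonnegative polynomials [16] with a symmetry argument of the kind used for anonymous robots [17] and cyclic pursuit [18]. Its main new ingredient is an exact count of the channels needed to detect a weak, distant agent behind a group of strong, close ones.

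Section II describes the agents, and Section III the channel and the class of protocols. Section IV presents the protocol. Section V proves the sufficient condition and the lower bound. Section VI gives examples, and Section VII concludes.

### Notation

We identify the plane with $\mathbb C$ and write $z=x+\mathrm iy$. A *similarity* is a map $S(z)=\gamma z+z_0$ with $\gamma\in\mathbb C\setminus\{0\}$. The conjugate transpose and the pseudoinverse of a matrix $M$ are $M^*$ and $M^+$. The ergodicity coefficient of a row-stochastic matrix is [19]

$$\tau_1(A)=1-\min_{i,j}\sum_l\min\{A_{il},A_{jl}\}.$$

For a real polynomial $f=\sum f_{ij}x^iy^j$ and $\theta\in(0,1]$, we put $\|f\|_\theta=\sum|f_{ij}|\theta^{2i+j}$. In particular, $\|f\|_1$ is the sum of the absolute values of the coefficients.

## II. Preliminaries

A swarm of $n$ agents communicates at times $t_k$ with $t_{k+1}-t_k\ge\check T$. All positions and references are shifted by the agent's prescribed displacement in the formation. Let $p_{i,k}\in\mathbb C$ be the position of agent $i$ at time $t_k$, and let $r_{i,k}$ be the reference that it tracks until $t_{k+1}$. The formation is achieved if

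$$\Delta_k=\max_{i,j}|p_{i,k}-p_{j,k}|\to0 .$$

In [1], agents are only assumed to track a constant reference exponentially,

$$|p_i(t)-r_i|\le Ce^{-\lambda(t-\tau)}|p_i(\tau)-r_i|,\qquad t\ge\tau,\tag{2}$$

where we take common constants $C\ge1$ and $\lambda>0$. The convergence analysis there uses the following consequence of (2), with $\beta=Ce^{-\lambda\check T}$.

**Assumption 1.** For all $i$ and $k$, $\;|p_{i,k+1}-r_{i,k}|\le\beta\,|p_{i,k}-r_{i,k}|$.

## III. Communication Model

At time $t_k$, agent $j$ broadcasts a vector $\phi(p_{j,k})\in\mathbb R^m$, using one orthogonal channel per component. Agent $i$ receives

$$\nu_{i,k}=\sum_{j\in\mathcal N_{i,k}}\xi_{ij,k}\,\phi(p_{j,k}).$$

As in [1], the neighbor set $\mathcal N_{i,k}$ contains $i$, and the unknown coefficients $\xi_{ij,k}\in(0,1]$ are the same on all $m$ channels. The row-stochastic matrix $H_k$ has entries $h_{ij,k}=\xi_{ij,k}/\sum_l\xi_{il,k}$ for $j\in\mathcal N_{i,k}$, and zeros elsewhere. We keep the mixing assumption of [1].

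**Assumption 2.** For some $L\in\mathbb N$ and $\mu\in(0,1]$ and all $k$, $\;\tau_1(H_{k+L-1}\cdots H_k)\le1-\mu$.

**Definition 1** (Admissible protocol). An $m$-channel protocol consists of a continuous encoder $\phi:\mathbb C\to\mathbb R^m$ and a decoder $F$, which sets $r_{i,k}=F(p_{i,k},\nu_{i,k})$. It is *admissible* if it has the following two properties.

- **(A1) Frame independence.** For every similarity $S$ there is a matrix $M_S$ with $\phi\circ S=M_S\phi$, and $F(S(p),M_S\nu)=S(F(p,\nu))$ for every signal $\nu$ that an agent at $p$ can receive.
- **(A2) Convexity.** If $\nu=\sum_j\xi_j\phi(z_j)$ is a finite sum with $\xi_j\in(0,1]$, and $p$ is one of the $z_j$, then $F(p,\nu)$ lies in the convex hull of the $z_j$.

The decoder may be nonlinear and discontinuous, and the protocol may depend on $L$ and $\mu$. The protocol of [1] is admissible. It has $\phi=(1,x,y)$ and uses the reference $\zeta_{i,k}=\sum_jh_{ij,k}p_{j,k}$. The targets $(1-\sigma)p_{i,k}+\sigma\zeta_{i,k}$ of its geometry-aware variant, for a fixed $\sigma\in(0,1]$, are admissible as well.

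**Definition 2** (Critical tolerance). Let $\beta^*(m,L,\mu)$ be the supremum of all $\beta$ for which some admissible $m$-channel protocol achieves the formation for every $n$, all coefficients satisfying Assumption 2, and all trajectories satisfying Assumption 1.

Let $V$ be the real span of the components of $\phi$. The following lemma is a variant of a classical fact about translation-invariant spaces [20].

**Lemma 1.** *Under (A1), the complexification of $V$ is spanned by a set of monomials $z^a\bar z^b$ that is closed under conjugation and under taking divisors. In particular, all elements of $V$ are polynomials of degree less than $m$, and for each $m$ there are finitely many possible $V$.*

*Proof.* The space $V$ is finite-dimensional and translation-invariant. Hence convolution with a smooth, compactly supported kernel maps $V$ into itself. For a narrow kernel of integral one, this map is close to the identity and therefore onto. So the elements of $V$ are smooth, and $V$ is closed under $\partial_x$ and $\partial_y$.

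The dilation $(Df)(z)=f(2z)$ is invertible on $V$ and satisfies $\partial_xD=2D\partial_x$. Thus $\partial_x$ is similar to $2\partial_x$, which makes it nilpotent. The same holds for $\partial_y$, so $V$ consists of polynomials.

The substitution $z\mapsto2e^{\mathrm i}z$ has the monomials $z^a\bar z^b$ as eigenvectors, with distinct eigenvalues. Every invariant space of polynomials is therefore spanned by monomials. Closure under divisors follows by differentiation, and closure under conjugation holds because $\phi$ is real. Finally, a monomial of degree $m$ has more than $m$ divisors. ∎

## IV. Control Strategy

For $s\in\mathbb N$, define

$$m_s=\begin{cases}\binom{s+2}{2},&s\text{ odd},\\[2pt]\binom{s+3}{2}-2,&s\text{ even}.\end{cases}$$

This sequence begins $3,8,10,19,21,34,36$. From now on $m\ge3$ is fixed, $s$ is the integer with $m_s\le m<m_{s+1}$, and

$$\kappa=\begin{cases}2s,&s\text{ odd},\\2s-2+2^{2-L},&s\text{ even}.\end{cases}\tag{3}$$

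### Broadcast Signals

For odd $s$, the agents broadcast the real and imaginary parts of the monomials $z^a\bar z^b$ with $a+b\le s$. For even $s$, they use the monomials with $a+b\le s+1$ and $a,b\le s$. Conjugate monomials carry the same information, so this takes exactly $m_s$ real channels.

### Reference Update

Let $U$ be the complex span of the monomials $z^a\bar z^b$ with $a+b\le s/2$ and $b<s/2$. Let $d=\dim U\le m$, and let $\mathbf b(z)\in\mathbb C^d$ list these monomials. Dropping the time index, agent $i$ forms

$$M_0=\sum_jh_{ij}\,\mathbf b(p_j)\mathbf b(p_j)^*,\qquad M_1=\sum_jh_{ij}\,p_j\,\mathbf b(p_j)\mathbf b(p_j)^* .$$

Every entry of these matrices is a received moment divided by the received pilot. The agent then sets

$$q_i=\frac{\operatorname{tr}(M_0^+M_1)}{\operatorname{rank}M_0},\qquad r_i=\frac{p_i+q_i}{2}.\tag{4}$$

This rule needs no knowledge of $n$, $L$, or $\mu$.

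To state its key property, put $\alpha_t=s$ for odd $s$ and $\alpha_t=s-1+2^{1-t}$ for even $s$, where $t=0,1,2,\dots$. Then $\kappa=2\alpha_L$.

**Lemma 2.** *Protocol (4) is admissible. Suppose that the neighbors of agent $i$ lie in a closed disk of diameter one, and let $\ell$ be the affine function that equals, on this disk, the distance from one of its tangents. Then, for all $t$,*

$$\sum_jh_{ij}\,\ell(p_j)^{\alpha_t}\le\big(d\,\ell(q_i)\big)^{\alpha_{t+1}}.\tag{5}$$

*Proof.* Write $\mathbb Ef=\sum_jh_{ij}f(p_j)$. For a neighbor $j$, the vector $\mathbf b(p_j)$ lies in the range of $M_0$. Its leverage score therefore satisfies

$$\omega_j:=h_{ij}\,\mathbf b(p_j)^*M_0^+\mathbf b(p_j)=\max\big\{h_{ij}|\psi(p_j)|^2:\ \psi\in U,\ \mathbb E|\psi|^2\le1\big\}.\tag{6}$$

We have $\sum_j\omega_j=\operatorname{rank}M_0\le d$ and $q_i=\sum_j\omega_jp_j/\sum_j\omega_j$, which gives (A2). Both $U$ and the span of the broadcast monomials are invariant under similarities. By (6), so are the $\omega_j$, which gives (A1).

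Put $\Theta=d\,\ell(q_i)$. By (6), every $\psi\in U$ satisfies

$$\mathbb E\big[\ell|\psi|^2\big]\le\sum_j\omega_j\ell(p_j)\;\mathbb E|\psi|^2\le\Theta\,\mathbb E|\psi|^2.\tag{7}$$

Let $a$ be the odd one of $s$ and $s-1$, and take $\psi=\ell^{(a-1)/2}$. Then (7) and Jensen's inequality give $\mathbb E\ell^a\le\Theta\,(\mathbb E\ell^a)^{(a-1)/a}$, that is,

$$\mathbb E\ell^a\le\Theta^a.\tag{8}$$

This is (5) for odd $s$.

For even $s$, let $z_0$ be the point of tangency. On the disk, $\ell^2\le|z-z_0|^2\le\ell$. Taking $\psi=\ell^{s/2-1}(z-z_0)\in U$ in (7) and using (8), we obtain

$$\mathbb E\ell^{s+1}\le\mathbb E\big[\ell|\psi|^2\big]\le\Theta\,\mathbb E|\psi|^2\le\Theta\,\mathbb E\ell^{s-1}\le\Theta^s .$$

Hölder's inequality now yields $\mathbb E\ell^{s-1+2\eta}\le\Theta^{s-1+\eta}$ for all $\eta\in[0,1]$. The choice $\eta=2^{-t}$ gives (5). ∎

## V. Convergence Analysis

We first show that protocol (4) tolerates errors of order $\mu^{1/\kappa}$. We then show that no admissible protocol tolerates a larger order.

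### Sufficient Condition

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and put $\delta=\mu^{2/\kappa}/\big(32(4d)^L\big)^2$. If $(L+4)\beta^2\le\delta$, then protocol (4) satisfies $\Delta_{k+L}\le e^{-\delta}\Delta_k$ for all $k$ and every $n$. In particular, it achieves the formation.*

*Proof.* It suffices to consider $k=0$. We may assume $\Delta_L>0$, which implies $\Delta_0>0$.

*Step 1: the swarm expands only to second order in $\beta$.* Consider one update of one agent, with $r=(p+q)/2$ and new position $p'$. For any $c\in\mathbb C$, the Cauchy–Schwarz inequality and the midpoint identity (used similarly in [13]) give

$$|p'-c|^2\le\Big(|r-c|+\tfrac\beta2|p-q|\Big)^2\le(1+\beta^2)\,\frac{|p-c|^2+|q-c|^2}{2}.$$

By (A2), $\max_i|p_{i,k}-c|$ thus grows by at most a factor $\sqrt{1+\beta^2}$ per update. Applying this to each of two positions in turn shows that any two positions at times in $\{0,\dots,L\}$ are at most $R_0=(1+\beta^2)^L\Delta_0$ apart. Put

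$$R=R_0/\sqrt{1-4\beta^2}\le e^{(L+4)\beta^2}\Delta_0,$$

and use (A1) to rescale so that $R=1/2$.

*Step 2: tracking errors cannot cancel inward progress.* Choose $i,j$ with $|p_{i,L}-p_{j,L}|=\Delta_L$, and let $u$ be the unit vector from $c=p_{j,L}$ toward $p_{i,L}$. Define

$$z_0=c+Ru,\qquad\ell(z)=R-\operatorname{Re}\big(\bar u(z-c)\big).$$

All positions at times $0,\dots,L$, and all corresponding points $q$, satisfy $|z-c|\le R_0$. For such $z$,

$$2R\,\ell(z)=|z-z_0|^2+R^2-|z-c|^2\ge|z-z_0|^2+4\beta^2R^2\ge4\beta R\,|z-z_0| .$$

The tracking error of any agent is therefore at most $\frac\beta2|p-q|\le\frac14(\ell(p)+\ell(q))$. Since $\ell(r)=\frac12(\ell(p)+\ell(q))$, we obtain $\ell(p')\ge\ell(q)/4$.

*Step 3: mixing forces inward progress.* Apply Lemma 2 with $t=k$ at the updates $k=0,\dots,L-1$. Together with Step 2 and $\alpha_{k+1}\le s$, this gives

$$\sum_l\Pi_{il}\,\ell(p_{l,0})^{\alpha_0}\le(4d)^{sL}\,\ell(p_{i,L})^{\alpha_L}=(4d)^{sL}(R-\Delta_L)^{\kappa/2},$$

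where $\Pi=H_{L-1}\cdots H_0$. Exchanging $i$ and $j$ gives the same bound for row $j$ and the function $\ell'(z)=R+\operatorname{Re}(\bar u(z-p_{i,L}))$.

We have $\ell+\ell'=2R-\Delta_L\ge1/2$ and $\alpha_0\le s+1$. Hence $\ell^{\alpha_0}+\ell'^{\,\alpha_0}\ge4^{-s-1}$ at every $p_{l,0}$. By Assumption 2, $\sum_l\min\{\Pi_{il},\Pi_{jl}\}\ge\mu$. Adding the two bounds yields

$$\mu\le2\cdot4^{s+1}(4d)^{sL}(R-\Delta_L)^{\kappa/2}\le\big(32(4d)^L\big)^{\kappa}(R-\Delta_L)^{\kappa/2},$$

where we used $s\le\kappa$. Thus $R-\Delta_L\ge\delta$. Since $R=1/2$, we conclude that $\Delta_L\le(1-2\delta)R\le e^{-\delta}\Delta_0$. ∎

Under (2), agent $i$ stays within $C\Delta_k$ of $r_{i,k}$ between updates. The convergence therefore also holds in continuous time.

### Lower Bound for All Admissible Protocols

By (A2), an agent cannot select a reference outside a half-plane if its received signal could have come from agents inside that half-plane. It can rule this out only through a polynomial in the cone

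$$\mathcal K=\{f\in V:\ f\ge0\text{ on }\{x\ge0\}\}.$$

Neighbors along a circular arc of length $\theta$ have tangential offsets $y$ of order $\theta$ and radial offsets $x$ of order $\theta^2$. A polynomial reveals a weak agent behind them only if it is small on this region. The next lemma limits how small it can be, and it is the origin of the numbers $m_s$.

**Lemma 3.** *Let $V$ be as in Lemma 1, with $\dim V<m_{s+1}$. Suppose that $f\in\mathcal K$ is nonzero and that $f_{ij}=0$ whenever $2i+j\le2s$. Then $s$ is odd and $f$ is a positive multiple of $x^{s+1}$.*

*Proof.* The degree $D$ of $f$ is at least $s+1$. Write $D=s+1+t$, and let

$$g=\sum_{a=0}^Dc_az^a\bar z^{D-a}$$

be the homogeneous part of $f$ of degree $D$. Then $g\in V$ by Lemma 1, $g\in\mathcal K$ by scaling, and $c_{D-a}=\bar c_a$.

*At most $2t+1$ coefficients vanish.* Each monomial $x^iy^j$ of $g$ has $i\ge2s+1-D=D-2t-1$. Since $x=(z+\bar z)/2$, the polynomial $\sum_ac_aw^a$ vanishes at $w=-1$ to order at least $D-2t-1$. A nonzero polynomial that vanishes to order $o$ at a nonzero point has more than $o$ nonzero coefficients (Hajós' lemma). Indeed, the conditions $\sum_ac_a(-1)^aa^l=0$ for $0\le l<o$ form a Vandermonde system. So at least $D-2t$ of the $D+1$ coefficients are nonzero.

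*The central coefficients do not vanish.* If $D$ is even, then $g\ge0$ on the whole plane, and its mean over the unit circle is $c_{D/2}>0$. If $D$ is odd, then $xg\ge0$ on the whole plane, and its mean is $\operatorname{Re}c_{(D\pm1)/2}>0$. By symmetry, at most $t$ coefficients vanish on each side of the center.

*Counting monomials.* By Lemma 1, a monomial $z^a\bar z^b$ of degree $D-l$ belongs to the complexification of $V$ unless $c_a,\dots,c_{a+l}$ all vanish. Such a run must lie on one side of the center.

For $l=t$, there is no such run. So $V$ contains all polynomials of degree at most $s+1$, and $\dim V\ge\binom{s+3}2$. For even $s$ this number is $m_{s+1}$, a contradiction. Hence $s$ is odd.

If $t\ge1$, there are at most two such runs for $l=t-1$. Then at most two monomials of degree $s+2$ are missing, and $\dim V\ge\binom{s+4}2-2=m_{s+1}$, again a contradiction. Hence $t=0$, which leaves $f=x^s(ax+by)$. Nonnegativity on the half-plane forces $b=0$ and $a>0$. ∎

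We now use Lemma 3 to steer a single agent. Put $B=4m+1$. Consider an agent at $p\ne0$, and describe every point $z$ by $w=z/p-1=x+\mathrm iy$. Given $\theta>0$ and a sign $\pm$, a *mask* consists of $2m^2$ agents at

$$w_{ab}=\exp(\pm\theta^2u_a+\mathrm i\theta v_{ab})-1,\qquad u_a-2B^2\in[2a-1,2a],\quad v_{ab}\in[2b-1,2b],\tag{9}$$

for $1\le a\le m$ and $1\le b\le2m$. A *beacon* is one further agent, at $w_*$, of one of two types. Each type comes with an exponent $\varrho$.

- A *central* beacon is at the origin of the plane, so $w_*=-1$. Here $\varrho=2s$.
- A *nearby* beacon is allowed only for even $s$. It satisfies $|w_*|\le72B^3\theta$ and $\operatorname{Im}w_*\le B\theta$. Here $\varrho=s-1$.

**Lemma 4.** *There are $c,\theta_0\in(0,1/4]$, depending only on $m$, such that the following holds for every admissible $m$-channel protocol and every $\theta\le\theta_0$. Let the agent hear only itself with coefficient $1/2$, a beacon with coefficient $c\theta^\varrho$, and a mask with equal coefficients of sum $1/2-c\theta^\varrho$. Then its reference $r$ satisfies*

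$$\big||r|-|p|\big|\le12B^2\theta\,|r-p|,\qquad0\le\pm\ln|r/p|\le12B^3\theta^2.\tag{10}$$

*Proof.* If $V=\{0\}$, then (A2) gives $r=p$. So assume $V\ne\{0\}$, whence $1\in V$ by Lemma 1. Throughout, $\theta$ is small in terms of $m$. The constants $c_1,c_2,c_3$ depend only on $m$, because there are finitely many possible $V$.

*Step 1: a thin wedge.* A mask point has $x=\theta^2(\pm u_a-v_{ab}^2/2)+O(\theta^4)$ and $y=\theta v_{ab}+O(\theta^3)$. By (9), it satisfies $y\le B\theta$ and lies in the wedge

$$B\theta y\le\pm x\le3B^2\theta y.\tag{11}$$

Steps 2–4 show that the reference lies in this wedge as well. Fix one of the two half-planes that define it, and write it as $\eta(x-\chi\theta y)\ge0$ with $\eta\in\{1,-1\}$ and $|\chi|\le3B^2$. In the coordinates

$$X+\mathrm iY=\eta\,e^{\mathrm i\arctan(\chi\theta)}\,w,$$

this half-plane is $\{X\ge0\}$. The change from $z$ to $X+\mathrm iY$ is a similarity and preserves $V$. In Steps 2–4, the cone $\mathcal K$ and the norms $\|f\|_\theta$ refer to these coordinates.

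*Step 2: the mask controls $\|f\|_\theta$.* As $\theta\to0$, the rescaled mask points $(X/\theta^2,Y/\theta)$ converge uniformly to

$$\eta\,\big(\pm u_a-v_{ab}^2/2-\chi v_{ab},\ v_{ab}\big).$$

No nonzero polynomial of degree less than $m$ vanishes at all these limits. Indeed, as a polynomial in $(u,v)$ it has degree less than $2m$ in $v$ and less than $m$ in $u$. It would vanish identically in $v$ for each $u_a$, and hence everywhere.

The parameters $u_a,v_{ab},\chi$ range over a compact set, and the rescaling turns $\|\cdot\|_\theta$ into $\|\cdot\|_1$. Since the mask lies in the half-plane, we obtain

$$\sum_{a,b}f(\text{mask point }ab)\ge c_1\|f\|_\theta\qquad\text{for all }f\in\mathcal K.\tag{12}$$

*Step 3: the beacon contributes little.* We claim that

$$f(\text{beacon})\ge-c_3\,\theta^{-\varrho}\|f\|_\theta\qquad\text{for all }f\in\mathcal K.\tag{13}$$

We may assume that $\|f\|_1=1$ and that the beacon has $X<0$. By Lemma 3 and compactness, there is $c_2>0$ such that at least one of the following holds:

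- (i) $\sum_{2i+j\le2s}|f_{ij}|\ge c_2$, and hence $\|f\|_\theta\ge c_2\theta^{2s}$;
- (ii) $s$ is odd and $f(-1,0)\ge1/2$.

A central beacon with $X<0$ has modulus one and lies within $O(\theta)$ of $(-1,0)$. In case (i), $f(\text{beacon})\ge-1\ge-c_2^{-1}\theta^{-2s}\|f\|_\theta$. In case (ii), $f(\text{beacon})\ge0$. This proves (13) for a central beacon.

For a nearby beacon at $(X,Y)$, the integer $s$ is even, so (i) holds. Since $f(-X,Y)\ge0$, we have

$$f(X,Y)\ge f(X,Y)-f(-X,Y)\ge-2(72B^3)^m\sum_{i\text{ odd}}\sum_j|f_{ij}|\,\theta^{i+j}.$$

The terms of the sum with $i\le s-1$ total at most $\theta^{1-s}\|f\|_\theta$. The other terms have $i\ge s+1$, and they total at most $\theta^{s+1}\le c_2^{-1}\theta^{1-s}\|f\|_\theta$. This proves (13) for a nearby beacon.

*Step 4: the signal could have come from the half-plane.* For $f\in V$, let $\Lambda(f)$ be the sum of the values of $f$ at the mask and the beacon, weighted by their channel coefficients. By (12) and (13),

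$$\Lambda(f)\ge\Big(\frac{c_1}{8m^2}-cc_3\Big)\|f\|_\theta\qquad\text{for all }f\in\mathcal K .$$

Fix $c$ so that the bracket is positive. Then $\Lambda$ lies in the convex cone generated by evaluations at points of the half-plane. Otherwise, the separation theorem would give a nonzero $f\in\mathcal K$ with $\Lambda(f)\le0$.

So $\Lambda$ is a finite positive combination of such evaluations, with total weight $\Lambda(1)=1/2$. The agent itself lies on the boundary of the half-plane. Its entire received signal is therefore also produced by agents in the half-plane, with coefficients in $(0,1]$. By (A2), the reference lies in the half-plane.

*Step 5: conclusion.* Write $r/p-1=w=x+\mathrm iy$. This point satisfies (11). All actual neighbors have $y\le B\theta$, so (A2) gives $0\le y\le B\theta$. Hence $|x|\le y$ and $|w|^2\le2B\theta y\le2|x|$. It follows that

$$0\le\pm\big(|1+w|^2-1\big)=\pm\big(2x+|w|^2\big)\le4|x|\le12B^2\theta y .$$

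Both $\big||1+w|-1\big|$ and $\big|\ln|1+w|\big|$ are at most $\big||1+w|^2-1\big|$. The bounds $y\le|w|$ and $y\le B\theta$ now give (10). ∎

Lemma 4 confines an agent to almost tangential motion. It remains to build a swarm in which every agent finds a mask at every update.

**Theorem 2.** *For every $m\ge3$ and $L\in\mathbb N$ there are $\mu_0,K>0$ such that the following holds whenever $\mu\le\mu_0$ and $\beta\ge K\mu^{1/\kappa}$. For every admissible $m$-channel protocol, there are a swarm of at most $K\mu^{-3/\kappa}$ agents, channel coefficients satisfying Assumption 2, and a trajectory satisfying Assumption 1, such that $\Delta_k\ge1$ for all $k$. All self-weights $h_{ii,k}$ can be taken to be at least $1/2$.*

*Proof.* Put $J=1$ for odd $s$ and $J=L$ for even $s$, so that $\kappa=2s-2+2^{2-J}$. Let $c$ and $\theta_0$ be as in Lemma 4. Let $N$ be the largest integer with $c^J(2\pi/N)^\kappa\ge\mu$, and define

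$$\theta_1=2\pi/N,\qquad\theta_{t+1}=\sqrt{\theta_t},\qquad W=24B^3,\qquad\mathcal I=[0,W\theta_J^2].$$

For small $\mu_0$, the scale $\theta_J$ is as small as we wish, in particular at most $\theta_0$. Moreover, $\theta_1\le2(\mu/c^J)^{1/\kappa}$.

*The swarm.* One agent sits at the origin and hears only itself, with coefficient one. By (A2), it never moves. The other agents form regular $N$-gons centered at the origin. Each polygon has a level $t\in\{1,\dots,J\}$ and a *home interval* of log-radii.

- At level 1, there is one polygon for each multiple of $\theta_1^2$ in $\mathcal I$, with that log-radius. Its home interval is $\mathcal I$.
- For $2\le t\le J$, divide $\mathcal I$ into closed intervals of lengths between $W\theta_t^2$ and $2W\theta_t^2$. Each is the home interval of one polygon of level $t$, which starts with a log-radius in it.

This uses $O(N^3)$ agents, with a constant that depends only on $m$ and $L$. We maintain the following invariant. All polygons remain regular and centered at the origin, those of level 1 keep their radii, and all log-radii stay in their home intervals. The polygons may rotate arbitrarily. The invariant implies $\Delta_k\ge1$.

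*The channel.* Suppose that the invariant holds at time $k$, and pick one agent in a polygon of level $t$. We choose its coefficients as in Lemma 4, with $\theta=\theta_t$.

Let the sign $\pm$ point from its log-radius toward the farther end of its home interval. That end is at distance at least $12B^3\theta_t^2$, while $u_a\le3B^2$. So the log-radii required by (9) lie in $\mathcal I$. The agents of level 1 have log-radial spacing $\theta_1^2\le\theta_t^2$ and angular spacing $\theta_1\le\theta_t$. They therefore contain a mask.

If $t=J$, use the agent at the origin as a central beacon. If $t<J$, take a polygon of level $t+1$ whose home interval contains the agent's log-radius, and use its vertex at relative angle in $[0,\theta_1)$. The two log-radii differ by at most $2W\theta_{t+1}^2=2W\theta_t$. Hence $|w_*|\le3W\theta_t=72B^3\theta_t$ and $\operatorname{Im}w_*\le2\theta_t$, so this vertex is a nearby beacon.

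The other agents of the polygon receive the rotated copies of these coefficients. By (A1), their references are the rotated copies of the first one.

*The tracking errors.* An agent of level 1 ends the interval at $r|p|/|r|$, so it keeps its radius. By (10), this is consistent with Assumption 1 if $\beta\ge12B^2\theta_1$, which holds for a suitable $K$. An agent of level $t\ge2$ reaches its reference exactly. By (10), its log-radius stays in its home interval. The invariant therefore holds at time $k+1$.

*Mixing.* The coefficients of each agent sum to one, so they are the entries of $H_k$. Follow the beacons backward in time from any agent. This path reaches the origin in at most $J\le L$ steps and then stays there with weight one. Its weight is at least

$$c\,\theta_J^{2s}\prod_{t=1}^{J-1}c\,\theta_t^{s-1}=c^J\theta_1^{\,s2^{2-J}+(s-1)(2-2^{2-J})}=c^J\theta_1^\kappa\ge\mu .$$

Every product of $L$ consecutive matrices thus has a column with all entries at least $\mu$, and Assumption 2 holds. ∎

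**Corollary 1.** *Fix $m\ge3$ and $L$, and let $\kappa$ be given by (3). As $\mu\to0$,*

$$\beta^*(m,L,\mu)=\Theta\big(\mu^{1/\kappa}\big).$$

*For fixed $C$ and $\lambda$, the infimum of the intervals $\check T$ for which some admissible protocol achieves the formation, for all swarms satisfying (2) and Assumption 2, is*

$$\frac{1}{\kappa\lambda}\ln\frac1\mu+O(1).$$

*Proof.* The first statement combines Theorems 1 and 2. The upper bound on the interval follows from Theorem 1 with $\beta=Ce^{-\lambda\check T}$.

For the lower bound, let updates be exactly $T$ apart, with $e^{-\lambda T}\ge K\mu^{1/\kappa}$. Each step of the trajectory in Theorem 2 has the form $p'-r=\rho e^{\mathrm i\vartheta}(p-r)$ with $0\le\rho\le e^{-\lambda T}$. A single integrator realizes it along the path

$$r+e^{-\lambda\tau+\mathrm i\vartheta\tau/T}\Big(1-\big(1-\rho e^{\lambda T}\big)\frac\tau T\Big)(p-r),\qquad0\le\tau\le T,$$

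which satisfies (2) even with $C=1$. ∎

*Remark.* The proof of Theorem 2 treats one update at a time, with constants that do not depend on the protocol. It therefore also covers time-varying protocols. It also covers decoders that remember their own observations, provided that (A1) holds for the whole record and (A2) for the current update. It does not cover encoders that broadcast an internal state.

## VI. Examples

The constants in Theorems 1 and 2 have not been optimized. The following cases can be worked out directly.

**The original rule.** For the rule $r_i=\zeta_i$ of [1], condition (1) has the correct order in $\mu$. Take two agents at $\pm1$ with self-weights $\mu/2$, so that $\tau_1(H_k)=1-\mu$. Their references are $\mp(1-\mu)$, at distance $2-\mu$ from their positions. If $\beta\ge\mu/(2-\mu)$, both can overshoot by $\mu$ and exchange places forever. Any improvement in order must therefore change the target.

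**Three channels.** For $s=1$, protocol (4) is $r_i=(p_i+\zeta_i)/2$, the case $\sigma=1/2$ of the geometry-aware variant in [1]. Let $L=1$. The argument of Step 1 in Theorem 1, applied to two agents at once, gives

$$|p_i'-p_j'|^2\le\frac{1+2\beta^2}{4}\sum_{a\in\{p_i,\zeta_i\}}\ \sum_{b\in\{p_j,\zeta_j\}}|a-b|^2\le(1+2\beta^2)\Big(1-\frac\mu4\Big)\Delta_k^2,$$

because $|\zeta_i-\zeta_j|\le(1-\mu)\Delta_k$. So $\beta\le\sqrt{\mu/8}$ suffices, whereas [1, Theorem 2] requires $\beta<\mu/2$. By Theorem 2, no admissible protocol with at most seven channels improves the order $\sqrt\mu$.

**Eight channels.** For $s=2$, the agents broadcast $1$, $z$, $|z|^2$, $z^2$, and $z|z|^2$. Rule (4) corrects the received mean by a skewness term,

$$q_i=\zeta_i+\frac{\sum_jh_{ij}(p_j-\zeta_i)|p_j-\zeta_i|^2}{2\sum_jh_{ij}|p_j-\zeta_i|^2},$$

with $q_i=\zeta_i$ if the denominator vanishes. The critical tolerance is of order $\mu^{1/4}$ for $L=1$ and $\mu^{1/3}$ for $L=2$. Its exponent tends to $1/2$ as $L$ grows. The loss comes from the intermediate levels in Theorem 2, which relay the signal of the central agent from nearby.

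**Fixed axes.** Rotation invariance cannot be dropped from Theorem 2. For an odd integer $a$, compute $q_i^x$ as in (4), with $U$ replaced by the polynomials in $x$ of degree at most $(a-1)/2$. Define $q_i^y$ likewise, and set $r_i=(q_i^x+q_i^y)/2$. This protocol uses at most $4a+2$ channels, is convex, and is invariant under translations and scalings.

Let $L=1$, and let $[0,D]$ be the range of the $x$-coordinates. Inequality (8) holds for $\ell=x$ and for $\ell=D-x$, with $d\le a$. Assumption 2 then gives, for all $i$ and $j$,

$$(\operatorname{Re}q_i^x)^a+(D-\operatorname{Re}q_j^x)^a\ge\mu\Big(\frac{D}{2a}\Big)^a .$$

The $x$-range of the references thus has length at most $(1-\mu^{1/a}/(4a))D$, and the same holds for $y$. Tracking errors add at most $3\beta$ times the longer side of the bounding box. Hence $\beta<\mu^{1/a}/(12a)$ suffices. For large $m$, we can take $a\approx m/4$, which exceeds $\kappa$.

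## VII. Conclusion

For frame-independent convex protocols in the noiseless model of [1], we determined the order of the largest tolerable tracking error as $\mu\to0$, for every fixed number of channels $m\ge3$ and window length $L$. This gives the optimal update interval up to an additive constant. With three channels, the interval of [1] can be improved by a factor of two to leading order, and no more. Further channels help only when their number reaches $8,10,19,21,\dots$, and the total gain grows like $\sqrt{8m}$.

The lower bound is a worst case over swarm sizes, channel sequences, and tracking transients, so particular networks may allow shorter intervals. The dependence of the constants on $m$ and $L$ is open, as is the optimal exponent for protocols that use fixed axes. Receiver noise, to which high moments are sensitive, also remains to be studied.
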